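\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Sharp Patch Bounds on the Spectral Norm of Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Patch Bounds for Convolutions}
\institute{}
\maketitle

\begin{abstract}
The spectral norm of a convolutional layer is widely used to certify and
regularize CNNs. The tensor norm of an $h\times w$ kernel determines it at every
image resolution, but only up to a factor $\sqrt{hw}$. In this paper, we show
that this estimate is the first member of a family of two-sided bounds, obtained
by applying the kernel to a small patch, and we identify the optimal constant for
every member. For an $a\times b$ patch with paddings $p,q$, the factor $\sqrt{hw}$
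is replaced by at most $\sec\frac{\pi(h-1)}{2(a+p)}\sec\frac{\pi(w-1)}{2(b+q)}$,
and we determine exactly when this value is attained. As a result, we obtain the
best guarantee that any resolution-independent upper bound can give for a
zero-padded layer. We also treat reflection and replication padding, where the
tensor norm bound fails. The new bounds give a $(1+\varepsilon)$-approximation of
the norm in time nearly linear in the kernel size.
\end{abstract}

\section{Introduction}
The Lipschitz constant of a convolutional layer is the spectral norm of its
Jacobian $T$. This quantity appears in robustness certificates and is often
constrained during training~\cite{cisse,miyato,singla}. Since $T$ grows with the
image, it is desirable to estimate $\|T\|_2$ at a cost that depends only on the
kernel $K\in\mathbb{R}^{c_{out}\times c_{in}\times h\times w}$.

Grishina, Gorbunov and Rakhuba~\cite[Theorem 1]{grishina} proved for zero and
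circular padding that
\begin{equation}\label{eq:tn}
\|K\|_\sigma\le\|T\|_2\le\sqrt{hw}\,\|K\|_\sigma,
\end{equation}
where $\|\cdot\|_\sigma$ is the tensor spectral norm. Following them, we call the
right-hand side $TN$. Neither constant in~\eqref{eq:tn} can be improved. With
circular padding, a kernel with one nonzero entry attains the left bound and the
all-ones kernel attains the right one. A narrower interval therefore needs a
different norm.

In this work, we use the Jacobian $\cP$ of the same kernel on an $a\times b$ patch
with zero paddings $p,q$, viewed as a tensor. We prove that
\begin{equation}\label{eq:intro}
\|\cP\|_\sigma\le\|T\|_2\le\Gamma\,\|\cP\|_\sigma,\qquad
\Gamma\le\sec\frac{\pi(h-1)}{2(a+p)}\,\sec\frac{\pi(w-1)}{2(b+q)},
\end{equation}
where $\Gamma$ is the optimal constant for the given patch. The upper bound holds
for every image, and the lower bound for every image containing the padded patch.
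The smallest unpadded patch has $\cP=K$ and $\Gamma=\sqrt{hw}$, which
is~\eqref{eq:tn}. As the patch grows, $\Gamma$ tends to $1$ quadratically. The
ordinary matrix norm of the patch Jacobian can replace $\|\cP\|_\sigma$ on both
sides with the same constant, so no tensor norm has to be computed.

More specifically, for $3\times3$ kernels and $p=q=1$ the optimal constant is
exactly $\sec\frac{\pi}{a+1}\sec\frac{\pi}{b+1}$. An $8\times8$ patch thus
reduces the gap from $3$ to less than $1.14$ for all weights and channel numbers.
Taking the whole image as the patch gives a sharp lower bound on the norm of a
zero-padded layer in terms of its spectral density matrix. The same constants
also govern layers without weight sharing, which allows us to handle reflection
and replication padding.

\section{Related work}
The singular values of a circular convolution were found in~\cite{sedghi}, and
power iteration on $T$ was used in~\cite{ryu}. Both costs grow with the input
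size. The bound $F4$ of~\cite{singla}, extended to zero padding in~\cite{yi},
uses four unfoldings of the kernel, and $TN$ refines it. The recent
work~\cite{tensorion} builds an optimizer on~\eqref{eq:tn} and introduces a norm
between $\|K\|_\sigma$ and the norms of unfoldings. All three have worst-case
overestimation factor $\sqrt{hw}$.

A second line of work estimates the supremum norm $\|F\|_2$ of the spectral
density matrix, which dominates $\|T\|_2$~\cite{yi}. This can be done by sampling
on a grid~\cite{araujo}, with the correction factors of~\cite{ehlich,pfister}, or
by Gram iteration~\cite{delattre23,delattre24}. These methods reach $\|F\|_2$ to
any accuracy. They do not by themselves show how far $\|F\|_2$ is from the norm of
a zero-padded layer, and for reflection padding $\|F\|_2$ is not an upper bound.

The closest results on that distance come from Toeplitz theory. B\"ottcher and
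Grudsky~\cite[Theorem 4.1]{bg} showed that norms of finite sections with a
sufficiently regular symbol converge at the rate $\mathcal{O}(n^{-2})$. Tu, Boczar
and Recht~\cite{tu} made the estimate explicit for scalar causal filters, with
large constants depending on the symbol, and showed that the order is optimal. We
obtain the optimal constant, uniformly over kernels, channels and dimensions.

For general band operators, approximation of the norm by finite windows is known
as norm localization~\cite[Proposition 3.4]{hagger}. Optimized sliding weights are
used in~\cite{ccl,cls} to localize the smallest singular value, with an additive
error. We borrow the sliding weights from this literature. The sine profile of our
weights goes back to Fej\'er~\cite{fejer}, and Lemma~\ref{lem:mult} is an instance
of the multiplier method of Riesz and Szeg\H{o}~\cite{riesz,szego}. The new
ingredient is Lemma~\ref{lem:win}, which produces weights with a concave
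correlation for every patch size and padding. We have not found the resulting
sharp inequalities in earlier work. Table~\ref{tab:cmp} summarizes the comparison.

\begin{table}
\centering
\caption{Resolution-independent upper bounds. The last column is the guaranteed
ratio of the bound to the indicated quantity. ``Refl.'' covers reflection,
symmetric and replication padding.}\label{tab:cmp}
\begin{tabular}{lll}
\toprule
Method & Padding & Guarantee\\
\midrule
$F4$ \cite{singla,yi}, $TN$ \cite{grishina} & zero, circular & $\sqrt{hw}$, relative to $\|T\|_2$\\
Sampling \cite{ehlich,pfister}, Gram iteration \cite{delattre24}\ \ & zero, circular & $1+\varepsilon$, relative to $\|F\|_2$\\
Patch bound (this paper) & zero, circular, refl.\ \ & $1+\varepsilon$, relative to $\|T\|_2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and notation}

\subsection{Convolutions on a patch}
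We begin with one axis and one channel. Let $z=(z_0,\dots,z_{h-1})\in\mathbb{C}^h$
be a filter, extended by zero to other indices. We call a pair of integers $(a,p)$
\emph{admissible} for $h$ if $0\le p\le h-1$ and $a+p\ge h$. An input of length
$a$, padded by $p$ zeros at each end, gives $N=a+2p-h+1$ outputs. The Jacobian is
\[
P_{a,p}(z)=(z_{j-i})_{i\in I,\,j\in J},\qquad
I=\{0,\dots,N-1\},\quad J=\{p,\dots,p+a-1\}.
\]
By admissibility, every $z_k$ occurs in this matrix.

In two dimensions, let $(a,p)$ and $(b,q)$ be admissible for $h$ and $w$, with
index sets $I,J$ and $I',J'$. The \emph{patch tensor} of $K$ is
\[
\cP_{c,d,i,j,i',j'}=K_{c,d,\,j-i,\,j'-i'},\qquad
i\in I,\ j\in J,\ i'\in I',\ j'\in J'.
\]
Its unfolding $P$ with rows $(c,i,i')$ and columns $(d,j,j')$ is the Jacobian of
the convolution on an $a\times b$ input. The Jacobian of the full layer on an
$n\times n$ input is denoted by $T$. The stride is $1$ unless stated otherwise.

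\subsection{Matrix and tensor norms}
For a tensor $A$, write
$\llbracket A;u_1,\dots,u_r\rrbracket=\sum A_{i_1\dots i_r}(u_1)_{i_1}\cdots(u_r)_{i_r}$.
The norm $\|A\|_\sigma$ is the maximum modulus of this expression over complex
unit vectors. It is at most the spectral norm of any unfolding~\cite{wang}, since
a tensor product of unit vectors is a unit vector. In particular,
$\|\cP\|_\sigma\le\|P\|_2$.

\subsection{Spectral density matrix}
Up to a unimodular factor, the spectral density matrix of $K$ is
\[
F(\tau_1,\tau_2)=\sum_{k=0}^{h-1}\sum_{l=0}^{w-1}K_{:,:,k,l}\,e^{\ii(k\tau_1+l\tau_2)},
\qquad \|F\|_2=\max_{\tau_1,\tau_2}\|F(\tau_1,\tau_2)\|_2 .
\]
For a scalar filter we write $\hat z(\tau)=\sum_kz_ke^{\ii k\tau}$.

\begin{lemma}[\cite{sedghi}, {\cite[Lemma 4]{yi}}]\label{lem:F}
For circular padding, $\|T\|_2$ is the maximum of $\|F(\tau_1,\tau_2)\|_2$ over
$\tau_1,\tau_2\in\frac{2\pi}{n}\mathbb{Z}$. For zero padding, $T$ is a submatrix
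of the convolution on $\mathbb{Z}^2$, whose norm is $\|F\|_2$. In both cases
$\|T\|_2\le\|F\|_2$.
\end{lemma}

\subsection{The patch constant}
For an admissible pair we define
\begin{equation}\label{eq:C}
C(h,a,p)=\max_{z\in\mathbb{R}^h\setminus\{0\}}\frac{|z_0+\dots+z_{h-1}|}{\|P_{a,p}(z)\|_2}.
\end{equation}
Its reciprocal is the value of a convex program in $h$ variables.

\begin{lemma}\label{lem:mod}
Replacing $z_k$ by $z_ke^{\ii k\tau}$ does not change $\|P_{a,p}(z)\|_2$.
Moreover, $|\hat z(\tau)|\le C(h,a,p)\|P_{a,p}(z)\|_2$ for all $z\in\mathbb{C}^h$
and $\tau\in\mathbb{R}$.
\end{lemma}
\begin{proof}
The replacement multiplies $P_{a,p}(z)$ on both sides by diagonal unitary
matrices. Hence we may assume that $\tau=0$ and, after multiplying by a phase,
that $\hat z(0)$ is real. Now apply~\eqref{eq:C} to $\operatorname{Re}z$, and note
that taking the entrywise real part does not increase the spectral norm. \qed
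\end{proof}

\section{Main results}

\begin{theorem}\label{th:main}
Let $T$ be the Jacobian of a convolutional layer with kernel $K$ and zero or
circular padding. Let $(a,p)$ and $(b,q)$ be admissible for $h$ and $w$, and put
$\Gamma=C(h,a,p)\,C(w,b,q)$. If $n\ge\max(a+2p,b+2q)$, then
\[
\|\cP\|_\sigma\le\|P\|_2\le\|T\|_2\le\|F\|_2\le\Gamma\,\|\cP\|_\sigma .
\]
Only the second inequality needs the condition on $n$. For every patch, $\Gamma$
is the smallest possible constant in $\|T\|_2\le\Gamma\|\cP\|_\sigma$, and also in
$\|T\|_2\le\Gamma\|P\|_2$.
\end{theorem}
\begin{proof}
Take an $(a+2p)\times(b+2q)$ block of input pixels. Keep the rows of $T$ whose
receptive field lies in this block and the columns belonging to its central
$a\times b$ part. The resulting submatrix is $P$, so $\|P\|_2\le\|T\|_2$. By
Lemma~\ref{lem:F}, it remains to bound $\|F\|_2$.

Fix $\tau_1,\tau_2$ and complex unit vectors $u,v$, and let
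$Z_{k,l}=u^TK_{:,:,k,l}v$. Apply Lemma~\ref{lem:mod} to
$z_k=\sum_lZ_{k,l}e^{\ii l\tau_2}$. It gives unit vectors $y,x$ such that
\[
|u^TF(\tau_1,\tau_2)v|\le C(h,a,p)\,|y^TP_{a,p}(z)x|=C(h,a,p)\,|\widehat{z'}(\tau_2)|,
\]
where $z'_l=\sum_{i,j}y_ix_jZ_{j-i,l}$. Applied to $z'$, the same lemma gives unit
vectors $y',x'$ such that
\[
|\widehat{z'}(\tau_2)|\le C(w,b,q)\,|y'^TP_{b,q}(z')x'|
=C(w,b,q)\,|\llbracket\cP;u,v,y,x,y',x'\rrbracket| .
\]
Thus $\|F\|_2\le\Gamma\|\cP\|_\sigma$.

For sharpness, let $z$ and $z'$ be maximizers in~\eqref{eq:C} for the two axes,
and take the single-channel kernel $K_{k,l}=z_kz'_l$. Then $P$ is the Kronecker
product of $P_{a,p}(z)$ and $P_{b,q}(z')$. With circular padding,
$\|T\|_2\ge|F(0,0)|=\Gamma\|P\|_2\ge\Gamma\|\cP\|_\sigma$. \qed
\end{proof}

The next theorem evaluates the constant and is the core of the paper.

\begin{theorem}\label{th:C}
We have $C(h,h,0)=\sqrt h$, and every admissible pair satisfies
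\begin{equation}\label{eq:sec}
C(h,a,p)\le\sec\frac{\pi(h-1)}{2(a+p)} .
\end{equation}
For $h\ge2$, equality holds if and only if $h-1$ divides $a+p$, or $2p=h-1$ and
$p$ divides $a$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}. \qed
\end{proof}

\begin{remark}
For $(a,p,b,q)=(h,0,w,0)$, the tensor $\cP$ is $K$ with two singleton modes, and
$\Gamma=\sqrt{hw}$. So Theorem~\ref{th:main} contains~\eqref{eq:tn}, with the
condition $n\ge\max(h,w)$ that is implicit in~\cite{grishina}. For $h=3$ and
$p=1$, equality holds in~\eqref{eq:sec} for all $a\ge2$.
\end{remark}

\begin{remark}
Enlarging $a$ can only decrease $C(h,a,p)$. Passing to the next equality case, we
get $C(h,a,p)\ge\sec\bigl(\pi/(2\lceil\frac{a+p}{h-1}\rceil)\bigr)$ for $h\ge2$.
Hence $C(h,a,p)-1$ is asymptotic to $\pi^2(h-1)^2/(8(a+p)^2)$ as
$(a+p)/(h-1)\to\infty$, whatever the divisibility.
\end{remark}

We now take the whole image as the patch.

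\begin{corollary}\label{cor:zero}
Let the layer have zero paddings $p,q$, with $(n,p)$ and $(n,q)$ admissible for
$h$ and $w$. Then
\begin{equation}\label{eq:zero}
\cos\frac{\pi(h-1)}{2(n+p)}\,\cos\frac{\pi(w-1)}{2(n+q)}\;\|F\|_2\le\|T\|_2\le\|F\|_2 .
\end{equation}
Furthermore, let $U(K)$ be any function of the kernel that bounds the norm of the
layer from above at all resolutions. Then at resolution $n$,
\[
\sup_{K\ne0}\frac{U(K)}{\|T\|_2}\ge C(h,n,p)\,C(w,n,q),
\]
with equality for $U(K)=\|F\|_2$.
\end{corollary}
\begin{proof}
For $a=b=n$ we have $P=T$, so Theorem~\ref{th:main} gives
$\|F\|_2\le\Gamma\|T\|_2$. The kernel at the end of its proof attains equality.
Theorem~\ref{th:C} now yields~\eqref{eq:zero}. Letting the resolution tend to
infinity in~\eqref{eq:zero} shows that $U(K)\ge\|F\|_2$. \qed
\end{proof}

For $3\times3$ kernels with padding $1$, the best achievable worst-case ratio is
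therefore exactly $\sec^2\frac{\pi}{n+1}$, while that of $TN$ is $3$. A layer with
unequal zero paddings at the two ends of an axis contains the symmetric layer with
the smaller padding, so~\eqref{eq:zero} applies to it with that value. In
particular, a causal filter on $n\ge h$ samples has norm at least
$\cos\frac{\pi(h-1)}{2n}\max_\tau|\hat z(\tau)|$. For finite filters, this is a
symbol-independent form of the estimate in~\cite{tu}.

Let us compare the patch bound with sampling. For $i\in I$ and $j\in J$ we have
$h-1-(a+p)<j-i<a+p$. So $j-i$ is congruent modulo $a+p$ to an index
$k\in\{0,\dots,h-1\}$ only when $j-i=k$. Consequently, $P$ is a submatrix of the
circular Jacobian on an $(a+p)\times(b+q)$ input, and $\|P\|_2$ is at most the
maximum of $\|F(\tau_1,\tau_2)\|_2$ on the corresponding frequency grid. The
Ehlich--Zeller bound~\cite{ehlich,pfister} multiplies that maximum by the same
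secants as in~\eqref{eq:sec}. The patch bound is thus never larger than the
Ehlich--Zeller bound on this grid.

The constant $C(h,a,p)$ does not rely on weight sharing.

\begin{theorem}\label{th:band}
Let $A=(A_{ij})_{i,j\in\mathbb{Z}}$ be a block matrix with finitely many nonzero
blocks, such that $A_{ij}=0$ unless $0\le j-i\le h-1$. Let $(a,p)$ be admissible,
and let $A^{(t)}$ be the submatrix with rows $I+t$ and columns $J+t$. Then
\[
\max_t\|A^{(t)}\|_2\le\|A\|_2\le C(h,a,p)\max_t\|A^{(t)}\|_2,
\]
and the constant is optimal. For matrices banded along several axes, the same
holds with product windows and the product of the constants.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:band}. \qed
\end{proof}

This matters for other padding modes. Consider the all-ones $3\times3$ kernel with
reflection padding and $n\ge3$. Here $T=R\otimes R$, where all row sums of $R$
equal $3$ and its first column sum is $2$. The column sums average $3$ and are not
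all equal, so $\|R^T\mathbf{1}\|_2>3\|\mathbf{1}\|_2$. Hence
$\|T\|_2>9=\|F\|_2=TN$. A valid bound must take the boundary into account, and the
four corners are enough.

\begin{corollary}\label{cor:refl}
Let $h=2r+1$ and $w=2r'+1$, and let $T$ use size-preserving reflection, symmetric
or replication padding. Let $a\ge h$, $b\ge w$ and $n\ge\max(a+r,b+r')$. Denote by
$B$ the largest spectral norm of the four principal submatrices of $T$ that
correspond to the $a\times b$ corners of the image. Then $B$ does not depend on
$n$, and
\[
B\le\|T\|_2\le\sec\frac{\pi(h-1)}{2a}\,\sec\frac{\pi(w-1)}{2b}\;B .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:band}. \qed
\end{proof}

Finally, we extend Theorem~\ref{th:main} to more dimensions and to strides. For
stride $s$ we use the rearrangement of~\cite[Theorem 3]{grishina},
\[
Q_{c,(d,e,e'),k,l}=K_{c,d,\,sk+e,\,sl+e'},\qquad 0\le e,e'<s,
\]
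which has spatial size $\lceil h/s\rceil\times\lceil w/s\rceil$.

\begin{theorem}\label{th:ext}
(i) For a kernel of spatial size $h_1\times\dots\times h_D$ and admissible pairs
$(a_\ell,p_\ell)$, Theorem~\ref{th:main} holds for $n\ge\max_\ell(a_\ell+2p_\ell)$
with the optimal constant $\prod_\ell C(h_\ell,a_\ell,p_\ell)$.

(ii) Let $T_s$ have stride $s$ and either zero padding, or circular padding with
$s\mid n$. Form $\cP$, $P$ and $\Gamma$ from $Q$. Then
$\|T_s\|_2\le\Gamma\|\cP\|_\sigma\le\Gamma\|P\|_2$. If $n\ge s\max(a+2p,b+2q)+s$,
then also $\|P\|_2\le\|T_s\|_2$.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{th:main} treats one axis at a time, and repeating its
step $D$ times gives (i). For (ii), group the input pixels into $s\times s$ cells.
The strided convolution on $\mathbb{Z}^2$ becomes the stride-one convolution with
kernel $Q$. The matrix $T_s$ is a submatrix of the latter or its circular version,
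which gives the upper bound. Under the condition on $n$, the image contains an
$(a+2p)\times(b+2q)$ block of complete cells, so $P$ is a submatrix of $T_s$. \qed
\end{proof}

\section{Computation of the spectral norm}
Computing tensor spectral norms is NP-hard in general~\cite{hillar}, and the
higher-order power method approaches $\|K\|_\sigma$ from below. The patch bound
needs only the norm of a matrix whose size is independent of $n$. It can be
certified deterministically by an SVD or by Gram iteration~\cite{delattre23}.
Algorithm~\ref{alg:patch} is a faster randomized version.

\begin{algorithm}
\caption{Patch bound}\label{alg:patch}
\begin{algorithmic}
\State \textbf{Input} kernel $K$; padding mode; $\varepsilon,\delta\in(0,1)$.
\State $a=\lceil4h/\sqrt\varepsilon\rceil$,\quad $b=\lceil4w/\sqrt\varepsilon\rceil$,\quad
$\gamma=\sec\frac{\pi(h-1)}{2a}\sec\frac{\pi(w-1)}{2b}$
\State $t=\bigl\lceil\frac12+(2\varepsilon)^{-1/2}\ln(7\sqrt{c_{in}ab}/\delta)\bigr\rceil$
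\State For zero or circular padding, let $\mathcal{A}=\{P\}$ with $p=q=0$.
\State Otherwise, let $\mathcal{A}$ consist of the four corner blocks of Corollary~\ref{cor:refl}.
\For{$A\in\mathcal{A}$}
\State $\lambda_A=$ estimate after $t$ Lanczos steps on $A^TA$ from a random unit vector
\EndFor
\State \textbf{return} $U=\gamma\,\bigl(\max_A\lambda_A/(1-\varepsilon/2)\bigr)^{1/2}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Let $T$ be as in Theorem~\ref{th:main} or Corollary~\ref{cor:refl}, with
$n\ge2\max(a,b)$. In exact arithmetic, Algorithm~\ref{alg:patch} always returns
$U\le(1+\varepsilon)\|T\|_2$, and $U\ge\|T\|_2$ with probability at least
$1-\delta$. It uses
$\mathcal{O}\bigl(c_{in}c_{out}hw\,\varepsilon^{-3/2}\log^2\frac{2c_{in}hw}{\varepsilon\delta}\bigr)$
operations.
\end{proposition}
\begin{proof}
By Theorems~\ref{th:main} and~\ref{th:C} and Corollary~\ref{cor:refl},
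\[
\max_A\|A\|_2\le\|T\|_2\le\gamma\max_A\|A\|_2 .
\]
We have $\gamma\le1+\tan^2(\pi\sqrt\varepsilon/8)\le1+\varepsilon/5$ and
$(1-\varepsilon/2)^{-1/2}\le1+\varepsilon/2$. Since $\lambda_A\le\|A\|_2^2$, the
first claim follows.

For a positive definite matrix of order $D$ and a uniformly distributed start, the
Lanczos estimate after $t$ steps has relative error above $\varepsilon'$ with
probability at most $1.648\sqrt D\,e^{-\sqrt{\varepsilon'}(2t-1)}$~\cite{kw}. This
extends to semidefinite matrices by adding a multiple of the identity that tends
to zero. For $\varepsilon'=\varepsilon/2$ and $D=c_{in}ab$, the probability is
below $\delta/4$. A union bound gives the second claim. Finally, a product with
$A$ or $A^T$ costs $\mathcal{O}(c_{in}c_{out}ab\log(ab))$ by the FFT, and
$ab=\mathcal{O}(hw/\varepsilon)$. \qed
\end{proof}

The bound is also usable as a regularizer. If the top singular value of $P$ is
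simple, with singular vectors $y$ and $x$, then
$\partial\|P\|_2/\partial K_{c,d,k,l}=\sum_{i,i'}y_{c,i,i'}x_{d,i+k,i'+l}$, where
$x$ is extended by zero.

\section{Examples}
Table~\ref{tab:num} evaluates~\eqref{eq:intro} for common kernels. Its entries are
worst-case guarantees, and we have not run experiments. For comparison,
\cite{grishina} reports ratios $TN/\|T\|_2$ of up to $1.43$ on the stride-one
$3\times3$ layers of a pretrained ResNet18. An $8\times8$ patch guarantees
$1.1325$ for any weights, provided that $n\ge10$.

The extra accuracy has a price, since one product with $P$ costs a convolution on
the patch. Also, on a kernel for which $TN$ is almost exact, the upper bound
$\Gamma\|P\|_2$ may exceed $TN$, though never by more than the factor $\Gamma$.

\begin{table}
\centering
\caption{Ratio of the upper to the lower bound for an $a\times a$ patch with
$p=q=(h-1)/2$, rounded up. With $a=n$, this is also the ratio in~\eqref{eq:zero}.
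In the first two rows, the values before rounding are optimal.}\label{tab:num}
\begin{tabular}{l|c|cccc}
\toprule
Kernel\ \ & \ Bound \eqref{eq:tn}\ \ & \ $a=8$\ \ & \ $a=16$\ \ & \ $a=32$\ \ & \ $a=224$\\
\midrule
$3\times3$ & 3 & 1.1325 & 1.0350 & 1.0092 & 1.0002\\
$5\times5$ & 5 & 1.5279 & 1.1325 & 1.0350 & 1.0008\\
$7\times7$ & 7 & 2.3319 & 1.2929 & 1.0762 & 1.0018\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have embedded the tensor norm bound in a family of patch bounds with optimal
constants that tend to one. The family covers the standard padding modes, and it
determines how accurate a resolution-independent bound can be for a zero-padded
layer. Outside the equality cases of Theorem~\ref{th:C}, the optimal constant is
given by the convex program~\eqref{eq:C}. We do not have a closed form for it in
general.

\appendix

\section{The patch constant}\label{app:C}

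\subsection{Two lemmas}
Testing $P_{a,p}(z)$ against weight vectors multiplies the coefficients of $z$ by
the correlation of the weights. The first lemma controls this operation when the
correlation is concave. The second supplies suitable weights.

\begin{lemma}\label{lem:mult}
Let $m\ge1$, and let $\varphi_0,\dots,\varphi_m$ be a real concave sequence with
$\varphi_k=\varphi_{m-k}$. If $z\in\mathbb{C}^{m+1}$ and $|\hat z|$ attains its
maximum at $0$, then $|\sum_k\varphi_kz_k|\ge\varphi_0|\hat z(0)|$.
\end{lemma}
\begin{proof}
Since $\varphi_0=\varphi_m$, we may regard $\varphi$ as an even function on
$\mathbb{Z}/m\mathbb{Z}$. Write $\varphi_k=\sum_{l=0}^{m-1}c_le^{2\pi\ii kl/m}$
with real $c_l$. The cyclic second differences
$D_k=2\varphi_k-\varphi_{k-1}-\varphi_{k+1}$ sum to zero and are nonnegative for
$k\ne0$. Therefore
\[
m\Bigl(2-2\cos\frac{2\pi l}m\Bigr)c_l=\sum_{k=0}^{m-1}D_k\cos\frac{2\pi kl}m
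=\sum_{k=1}^{m-1}D_k\Bigl(\cos\frac{2\pi kl}m-1\Bigr)\le0 .
\]
So $c_l\le0$ for $l\ne0$, and
\[
\Bigl|\sum_k\varphi_kz_k\Bigr|=\Bigl|\sum_lc_l\,\hat z\Bigl(\frac{2\pi l}m\Bigr)\Bigr|
\ge\Bigl(c_0-\sum_{l\ne0}|c_l|\Bigr)|\hat z(0)|=\varphi_0|\hat z(0)| .
\]
This proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:win}
Let $\alpha,\beta>0$, $|\alpha-\beta|\le1$ and $L=\alpha+\beta>1$. There are even
real step functions $x$ and $y$, vanishing outside $(-\beta,\beta)$ and
$(-\alpha,\alpha)$ respectively, with $S=\frac12\int(x^2+y^2)>0$, such that
\[
\varphi(s)=\int y(t)\,x(t+s)\,dt
\]
is concave on $[-1,1]$ and $\varphi(1)\ge S\cos\frac{\pi}{L+1}$. The inequality is
strict unless $L$ is an odd integer or $\alpha=\beta$ is an integer.
\end{lemma}
We prove this lemma in Appendix~\ref{app:win}.

\subsection{Proof of Theorem~\ref{th:C}}
The matrix $P_{h,0}(z)$ is the single row $z^T$, so $C(h,h,0)=\sqrt h$ by the
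Cauchy--Schwarz inequality. If $h=1$, then $C=1$. Assume now that $m=h-1\ge1$.

\emph{The upper bound.} Apply Lemma~\ref{lem:win} with $\alpha=N/m$ and
$\beta=a/m$. Its hypotheses hold because $\alpha-\beta=(2p-m)/m$ and
$L+1=2(a+p)/m>2$. For $0<u<1$ define
\[
y^u_i=y\Bigl(\frac{2(i+u)-N}{m}\Bigr),\quad i\in I,\qquad
x^u_j=x\Bigl(\frac{2(j+u)-N-m}{m}\Bigr),\quad j\in J .
\]
The arguments sweep out $(-\alpha,\alpha)$ and $(-\beta,\beta)$, up to finitely
many points. With $\varphi_k=\varphi(2k/m-1)$, we obtain for every
$z\in\mathbb{C}^h$
\[
\int_0^1(y^u)^TP_{a,p}(z)\,x^u\,du=\frac m2\sum_{k=0}^m\varphi_kz_k,\qquad
\int_0^1\frac{\|x^u\|_2^2+\|y^u\|_2^2}{2}\,du=\frac m2\,S .
\]
Hence $|\sum_k\varphi_kz_k|\le S\|P_{a,p}(z)\|_2$. By Lemma~\ref{lem:mod}, we may
shift the maximum of $|\hat z|$ to $0$ without changing $\|P_{a,p}(z)\|_2$. The
function $\varphi$ is even, so Lemma~\ref{lem:mult} applies and gives
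\[
\varphi(1)\max_\tau|\hat z(\tau)|\le S\,\|P_{a,p}(z)\|_2 .
\]
Thus $C(h,a,p)\le S/\varphi(1)\le\sec\frac{\pi}{L+1}$, which is~\eqref{eq:sec}.

\emph{The equality cases.} By Lemma~\ref{lem:win}, the inequality is strict unless
$m\mid a+p$, or $2p=m$ and $m\mid a$. This is equivalent to the condition in the
theorem.

Suppose that the condition holds, and take $z=(1,0,\dots,0,1)$. Then
$\|P_{a,p}(z)\|_2$ is the adjacency norm of the bipartite graph joining row $i$ to
columns $i$ and $i+m$, whenever these lie in $J$. Each component is a path whose
indices belong to one residue class modulo $m$.

If $m\mid a+p$, rearrange the disjoint union of $I$ and $J$ into the intervals
$\{0,\dots,a+p-1\}$ and $\{p,\dots,N-1\}$. Their lengths $a+p$ and $a+p-m$ are
multiples of $m$. If $2p=m$ and $m\mid a$, then $I$ and $J$ themselves have length
divisible by $m$. In both cases, each residue class contains exactly $L$ vertices.
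A path on at most $L$ vertices has norm at most $2\cos\frac{\pi}{L+1}$. Since
$\sum_kz_k=2$, we get $C(h,a,p)\ge\sec\frac{\pi}{L+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:win}}\label{app:win}
We build sine staircases inward from the ends of the two intervals, and then
correct them where they meet in the middle.

\emph{Notation.} Write $L=2M+\rho$ with an integer $M\ge1$ and $-1\le\rho<1$. Put
\[
\theta=\frac{\pi}{L+1},\qquad\kappa=\cos\theta,\qquad\mu=1-\kappa,\qquad\nu=\frac\mu\kappa .
\]
For a pair $x,y$, let $E=\frac12\int(x(t+1)-y(t))^2dt=S-\varphi(1)$. We need
concavity of $\varphi$ and nonnegativity of
\[
\Delta=\varphi(1)-\kappa S=\mu S-E .
\]
Let $\chi_s$ be the indicator of $(-s,s)$. For $s,s'\ge0$, the correlation of
$\chi_s$ and $\chi_{s'}$ is the trapezoid
\begin{equation}\label{eq:trap}
t\mapsto(s+s'-|t|)_+-(|s-s'|-|t|)_+ .
\end{equation}
Its second derivative consists of masses $+1$ at $\pm(s+s')$ and $-1$ at
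$\pm(s-s')$. In particular, it is concave on $[-1,1]$ if $s+s'\ge1$.

\emph{An auxiliary function.} With $\theta$ fixed, set
\[
\psi(s)=\sin\theta\,\tan\frac{(1+s)\theta}{2}-\mu,\qquad -1\le s\le1 .
\]
Both $\psi$ and $\psi'$ are strictly convex, and $\psi(-1)=-\mu$, $\psi(0)=0$,
$\psi(1)=\nu$. Hence
\begin{equation}\label{eq:psi1}
\mu\rho-\psi(\rho)\ge0\qquad(-1\le\rho\le0),
\end{equation}
with equality only at the endpoints. The function
$\psi(s)/s=\int_0^1\psi'(st)\,dt$ is convex on $[0,1]$. Also
$\psi'(0)=\theta\tan\frac\theta2=\nu\theta\cot\theta$ and
$1-\theta\cot\theta\ge\theta^2/3\ge2\mu/3$. Consequently,
\begin{equation}\label{eq:psi2}
\nu\rho-\psi(\rho)\ge\rho(1-\rho)\bigl(\nu-\psi'(0)\bigr)\ge\tfrac23\rho(1-\rho)\mu\nu
\qquad(0<\rho<1).
\end{equation}

\emph{The staircases.} Let $g_k=\sin k\theta/\sin M\theta$ and $d_k=g_{k+1}-g_k$.
Since $M\theta=\frac\pi2-\frac{(1+\rho)\theta}2$, we have
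\[
d_k>0\quad(0\le k<M),\qquad d_{k-1}-d_k=2\mu g_k,\qquad g_M=1,\qquad d_M=\psi(\rho).
\]
Define $\xi_0=\beta$, $\eta_0=\alpha$, $\xi_{k+1}=\eta_k-1$ and
$\eta_{k+1}=\xi_k-1$. Then $|\xi_k-\eta_k|\le1$, both sequences are nonincreasing,
and $\xi_k+\eta_k=L-2k$. For $k<M$ this sum is at least $1$, so
$\xi_k,\eta_k\ge0$. Put
\[
x_0=\sum_{k<M}d_k\chi_{\xi_k},\qquad y_0=\sum_{k<M}d_k\chi_{\eta_k}.
\]
Their correlation is concave on $[-1,1]$ by~\eqref{eq:trap}. We mark the
quantities belonging to this pair with the index $0$.

For $1\le k<M$, the two functions take the value $g_k$ on sets of total length
$4$, and their top plateaus have total length $2(2+\rho)$. Thus
\[
S_0=2\sum_{k=1}^{M-1}g_k^2+2+\rho .
\]
Next, set $\eta_{-1}=\xi_0+1$. The difference $\chi_{\xi_k}(t+1)-\chi_{\eta_k}(t)$
equals $1$ on $(-\eta_{k-1},-\eta_k)$, equals $-1$ on $(\eta_{k+1},\eta_k)$, and
vanishes almost everywhere else. The two lengths add up to $2$. For $0\le k<M$ all
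these intervals are disjoint, because $\eta_{M-1}+\eta_M=1+\rho\ge0$. Summation by
parts now gives
\[
E_0=\sum_{k<M}d_k^2=d_{M-1}+2\mu\sum_{k=1}^{M-1}g_k^2 .
\]
As $d_{M-1}=2\mu+\psi(\rho)$, we conclude that
\begin{equation}\label{eq:D0}
\Delta_0=\mu\rho-\psi(\rho).
\end{equation}

Write $\xi=\xi_M$ and $\eta=\eta_M$, so that $\xi+\eta=\rho$. The top plateaus are
$|t|<1+\eta$ for $x_0$ and $|t|<1+\xi$ for $y_0$. There are three cases.

\emph{Case 1: $\xi,\eta\le0$.} Take $x=x_0$ and $y=y_0$. By~\eqref{eq:psi1}
and~\eqref{eq:D0}, $\Delta\ge0$. Equality requires either $\rho=-1$, so that $L$
is odd, or $\xi=\eta=0$, so that $\alpha=\beta=M$.

\emph{Case 2: exactly one of $\xi,\eta$ is positive.} Exchanging $x$ and $y$ does
not change $\varphi$, so we may assume that $\xi>0\ge\eta$. Take
$x=x_0+\nu\chi_\xi$ and $y=y_0$. Concavity persists, since
$\xi+\eta_k\ge1+2\xi>1$ for $k<M$. For $|t|<\xi$ we have $x_0(t)=y_0(t-1)=1$.
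Hence $\varphi(1)$ increases by $2\xi\nu$, and $S$ increases by $\xi(2\nu+\nu^2)$.
Using $\kappa\nu=\mu$, we find
\[
\Delta=\Delta_0+\xi\mu\nu .
\]
If $\rho\le0$, this is positive by~\eqref{eq:psi1}. If $\rho>0$, then $\xi\ge\rho$
and $\mu+\mu\nu=\nu$, so $\Delta\ge\nu\rho-\psi(\rho)>0$ by~\eqref{eq:psi2}.

\emph{Case 3: $\xi,\eta>0$.} Here $0<\rho<1$. Raising the centres of both plateaus
creates convex kinks at $\pm\rho$, which we cancel by one more step. Let
$G=g_{M-1}$ and $v_1\ge v_2\ge v_3\ge G$, and set
\begin{align*}
x&=\sum_{k<M-1}d_k\chi_{\xi_k}+(v_3-G)\chi_{1+\eta}+(v_2-v_3)\chi_{1-\eta}+(v_1-v_2)\chi_{\xi},\\
y&=\sum_{k<M-1}d_k\chi_{\eta_k}+(v_3-G)\chi_{1+\xi}+(v_2-v_3)\chi_{1-\xi}+(v_1-v_2)\chi_{\eta}.
\end{align*}
Among pairs consisting of a half-width from $x$ and one from $y$, only
$(\xi,\eta)$ has sum less than $1$, and that sum is $\rho$. The pairs
$(1+\eta,1-\xi)$ and $(1-\eta,1+\xi)$ both have difference of modulus $\rho$.
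By~\eqref{eq:trap}, $\varphi$ is therefore concave on $[-1,1]$ provided that
\begin{equation}\label{eq:conc}
(v_1-v_2)^2\le2(v_2-v_3)(v_3-G).
\end{equation}
The difference $x(t+1)-y(t)$ has changed only for $-2-\eta<t<1+\xi$. From left to
right, this range splits into intervals with the following data:
\[
\begin{array}{c|ccccccc}
\text{length}&2\eta&\ 1-\rho\ &2\xi&\ 1-\rho\ &2\eta&\ 1-\rho\ &2\xi\\ \hline
x(t+1)&v_3&v_2&v_1&v_2&v_3&G&G\\
y(t)&G&G&v_3&v_2&v_1&v_2&v_3
\end{array}
\]
It follows that
\begin{equation}\label{eq:SE}
\begin{aligned}
S&=S_0-(2+\rho)+\rho v_1^2+2(1-\rho)v_2^2+2\rho v_3^2,\\
E&=E_0-(1-G)^2+\rho(v_1-v_3)^2+(1-\rho)(v_2-G)^2+\rho(v_3-G)^2 .
\end{aligned}
\end{equation}

Suppose first that $M=1$, so that $G=0$, $S_0=2+\rho$, $E_0=1$ and
$\theta=\pi/(3+\rho)$. Choose $v_1=\sqrt2$, $v_2=1.1$ and $v_3=1$.
Then~\eqref{eq:conc} holds, as $(\sqrt2-1.1)^2<0.2$. From~\eqref{eq:SE},
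\[
\Delta=4\rho\Bigl(\cos\frac\pi4-\cos\theta\Bigr)-2.42\,(1-\rho)\Bigl(\cos\theta-\cos\frac\pi3\Bigr).
\]
We have $\theta-\frac\pi4=(1-\rho)\theta/4$ and $\frac\pi3-\theta=\rho\theta/3$.
On $[\frac\pi4,\frac\pi3]$ the sine lies between $1/\sqrt2$ and $\sqrt3/2$. The
mean value theorem gives
\[
\Delta\ge\rho(1-\rho)\,\theta\Bigl(\frac1{\sqrt2}-\frac{1.21}{\sqrt3}\Bigr)>0,
\]
because $1.21^2<3/2$.

Suppose now that $M\ge2$, so that $\theta<\pi/5$ and $\kappa>4/5$. Choose
\[
\omega=\frac{2\mu}7,\qquad v_2=1+\rho\omega,\qquad v_3=1-(1-\rho)\omega,\qquad v_1=\frac{v_3}\kappa .
\]
Then $v_2-v_3=\omega$ and
\[
0<v_1-v_2=\nu v_3-\omega\le\tfrac{27}{28}\mu,\qquad
v_3-G\ge d_{M-1}-\omega\ge\tfrac{12}{7}\mu .
\]
Since $(27/28)^2<48/49$, condition~\eqref{eq:conc} holds. We also have
$(1-\rho)v_2+\rho v_3=1$ and $\mu v_1^2-(v_1-v_3)^2=\nu v_3^2$. Substituting
into~\eqref{eq:SE} and using~\eqref{eq:D0}, we obtain
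\[
\Delta=\rho\nu v_3^2-\psi(\rho)-(1-2\mu)\rho(1-\rho)\omega^2 .
\]
Finally, $v_3^2\ge1-2(1-\rho)\omega$ and $\mu\le\nu$. By~\eqref{eq:psi2},
\[
\Delta\ge\rho(1-\rho)\Bigl(\frac23\mu\nu-2\nu\omega-\omega^2\Bigr)
\ge\rho(1-\rho)\mu\nu\Bigl(\frac23-\frac47-\frac4{49}\Bigr)>0 .
\]
This proves the lemma, including the statement on strictness. \qed

\section{Layers without weight sharing}\label{app:band}

\subsection{Proof of Theorem~\ref{th:band}}
The lower bound holds because each $A^{(t)}$ is a submatrix of $A$.

By~\eqref{eq:C}, the functional $P_{a,p}(z)\mapsto\sum_kz_k$ has norm
$C=C(h,a,p)$ on a subspace of $\mathbb{R}^{I\times J}$ with the spectral norm.
Extend it to the whole space with the same norm, using the Hahn--Banach theorem.
The dual of the spectral norm is the nuclear norm. So we obtain a matrix $X$,
extended by zero outside $I\times J$, with
\[
\sum_iX_{i,i+k}=1\quad(0\le k\le h-1),\qquad
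X=\sum_\ell s_\ell\,y^\ell(x^\ell)^T,\qquad\sum_\ell s_\ell=C .
\]
Here $s_\ell\ge0$, and $y^\ell,x^\ell$ are unit vectors supported on $I,J$.

Given block vectors $u,v$, put $u^{\ell,t}_i=y^\ell_{i-t}u_i$ and
$v^{\ell,t}_j=x^\ell_{j-t}v_j$. Since $\sum_tX_{i-t,j-t}=1$ whenever $A_{ij}\ne0$,
\[
u^TAv=\sum_\ell s_\ell\sum_{t\in\mathbb{Z}}(u^{\ell,t})^TA\,v^{\ell,t}.
\]
The vectors $u^{\ell,t}$ and $v^{\ell,t}$ are supported on $I+t$ and $J+t$. They
satisfy $\sum_t\|u^{\ell,t}\|_2^2=\|u\|_2^2$ and
$\sum_t\|v^{\ell,t}\|_2^2=\|v\|_2^2$. By the Cauchy--Schwarz inequality,
\[
|u^TAv|\le C\max_t\|A^{(t)}\|_2\,\|u\|_2\|v\|_2 .
\]

For optimality, let $z$ attain~\eqref{eq:C}, and let $A$ be an $n\times n$ section
of $(z_{j-i})$. Every window has norm at most $\|P_{a,p}(z)\|_2$. Testing on
constant vectors gives $\liminf_{n\to\infty}\|A\|_2\ge|\sum_kz_k|$.

For several axes, apply the inequality to each axis in turn, absorbing the others
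into the blocks. Kronecker products of the examples above show that the product of
the constants is optimal. \qed

\subsection{Proof of Corollary~\ref{cor:refl}}
Up to the ordering of coordinates,
$T=\sum_{k,l}K_{:,:,k,l}\otimes R_k\otimes R'_l$. Here $R_k$ and $R'_l$ are
one-dimensional shifts that follow the padding rule. We may therefore examine each
axis separately.

Number the pixels $0,\dots,n-1$. A padded position $-e$, with $1\le e\le r$, is
read only by outputs $i\le r-e$. It is replaced by pixel $e$, $e-1$ or $0$,
according to the mode, and this pixel lies within distance $r$ of $i$. The other
end is symmetric. Hence $(R_k)_{ij}=0$ for $|i-j|>r$, and the rows
$r\le i\le n-1-r$ are those of the ordinary shift.

Increase the column indices by $r$ and apply Theorem~\ref{th:band} with the
admissible pair $(a-r,r)$. Do the same on the second axis. The windows are
principal submatrices on $(a-r)\times(b-r')$ rectangles, intersected with the
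image. By Theorem~\ref{th:C}, the constant is at most
$\sec\frac{\pi r}{a}\sec\frac{\pi r'}{b}$.

Consider the side $W=\{t,\dots,t+a-r-1\}$ of such a rectangle. If $t\le r$, its
part in the image lies in the first $a$ pixels. If $t\ge n-a$, that part lies in
the last $a$ pixels. Otherwise all rows in $W$ are ordinary rows. We can then
translate $W$ to $\{r,\dots,a-1\}$ without changing the submatrix, because
$a\le n-r$. Thus every window is a submatrix of a corner block, which proves the
upper bound. The lower bound holds because the corner blocks are submatrices of
$T$. Finally, the first $a$ rows do not involve the opposite boundary, and neither
do the last $a$ rows. So the corner blocks do not depend on $n$. \qed

\end{document}
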